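# On the Loss of Rank along Trajectories of Perturbed Gradient Descent in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sankar, Srinivasan and Balasubramanian argued that gradient noise helps a linear network by raising the rank of its layers, and through them the rank of their product. We determine how far this can be made quantitative. For the diffusion limit of perturbed gradient descent, we compute the long-time exponents of the singular values of the layers, at every depth $H$ and noise level and from every initialization. The exponents solve an integer program in the widths and do not depend on the data. Ties in this program leave at most one exponent per layer undetermined. With hidden width $w\ge\max(d_x,d_y)$, each layer has $(d_x+d_y-w)_+/H$ singular values, up to rounding, that *vanish* like $t^{-(H-1)/2}$. The others grow like $t^{1/2}$, while those of the product stay at $t^{o(1)}$. In particular, noise costs each layer of a square two-layer network half of its numerical rank.

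## 1. Introduction

Rank is a certificate of optimality for deep linear networks. Building on Kawaguchi (2016), Yun et al. (2018) showed, under nondegeneracy assumptions, that a critical point is a global minimum exactly when the product of the weight matrices has full rank. Sankar et al. (2018) used this to explain the benefit of noise. Their Lemma 1 adds a small singular value to a rank-deficient layer, and their Lemma 3 carries the gain to the product. Algebraic rank is a fragile quantity, since one Gaussian perturbation makes it full almost surely. The natural strengthening is that persistent noise keeps the layers *away* from rank deficiency. We show that this is true for wide networks and false, at an exact polynomial rate, for narrower ones.

Noise is known to lower rank in other settings. Wang and Jacot (2023) prove this for SGD with weight decay, and Chen et al. (2023) study collapse under noise that vanishes on invariant sets. Kunin et al. (2021), Ziyin et al. (2024) and Arditi et al. (2026) describe how noise moves a network along its symmetries, and Menon (2024) derives Riemannian Langevin equations for linear networks. Here the noise is additive and isotropic and there is no weight decay, so the Gibbs measure has infinite mass and there is no equilibrium to compute.

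The closest results are static. Our integer program is the one by which Pepin Lehalleur and Rimányi (2024) compute the codimension of $\{W_H\cdots W_1=0\}$. Half of this codimension is the Bayesian learning coefficient at zero (Aoyagi and Watanabe, 2005; Aoyagi, 2024). These results do not say where a trajectory goes, since it might escape to infinity along a smaller component of the variety. We prove that it does not. To our knowledge, the resulting exponents are new even for two layers.

Sec 2 fixes notation, and Sec 3 states the main theorem and its lemmas. Sec 4 treats discrete steps, Sec 5 particular architectures, and Sec 6 other losses. Sec 7 concludes.

## 2. Preliminaries and Contributions

**Preliminaries:** The network has $H\ge2$ layers $W_i\in\mathbb R^{d_i\times d_{i-1}}$, with $d_0=d_x$ and $d_H=d_y$. Its product is $\mathfrak R=W_H\cdots W_1$ and its loss is $\mathcal L(W)=\frac12\|\mathfrak RX-Y\|^2$. Unmarked norms are Frobenius norms, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values.

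We keep two assumptions of Sankar et al.: $XX^T$ is invertible, and $d:=\min_i d_i=\min(d_x,d_y)$. We take $d=d_0$. The other case follows by transposing the network, which preserves the only properties of the loss that we use, listed in Eqn 2.

Perturbed gradient descent with step size $\eta$ and gradient noise $\mathcal N(0,\sigma^2I)$ is the Euler scheme of

$$dW^t=-\nabla\mathcal L(W^t)\,dt+\sqrt\beta\,dB^t,\qquad\beta=\eta\sigma^2.\tag{1}$$

Distribute $d$ units over columns of heights $d_1,\dots,d_H$ so as to level them as far as possible. The optimal allocations form the set

$$\mathcal E=\arg\min\Big\{\sum_{i=1}^H(d_i+e_i)^2:\ e\in\mathbb Z_{\ge0}^H,\ \sum_ie_i=d\Big\}.$$

We write $[x]_0^1=\min(1,\max(0,x))$. For random quantities, $o(\cdot)$ refers to convergence in probability. Constants $C$ may depend on the widths, the data, $\beta$ and $W^0$, but not on time.

**Our Key Contributions:** We show that (i) $\mathcal E$ governs the spectrum of every layer under Eqn 1; (ii) the same holds for the discrete algorithm with small steps; and (iii) for constant hidden width $w\ge\max(d_x,d_y)$, all singular values of all layers grow like $t^{1/2}$ if and only if $w\ge d_x+d_y$.

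## 3. Noise in Gradient Flow

**Theorem 1.** *Let $W^t$ solve Eqn 1 with any $\beta>0$ and any initial point. There are random points $\bar e(t)$ in the convex hull of $\mathcal E$ such that, as $t\to\infty$,*

$$\frac{\log\sigma_j(W_i^t)}{\log t}=\frac12-\frac H2\big[\bar e_i(t)+j-d_{i-1}\big]_0^1+o(1)$$

*for all $i$ and all $j\le\min(d_{i-1},d_i)$. Moreover, $\sigma_j(\mathfrak R^t)=t^{o(1)}$ for all $j\le d$.*

If $\mathcal E=\{e\}$, the exponent is $1/2$ for $j\le d_{i-1}-e_i$ and $-(H-1)/2$ for larger $j$. In general, Lemma 3 shows that at most one exponent per layer depends on $\bar e(t)$.

**Proof Sketch:** We rescale the weights by $\sqrt t$ and follow a free energy $K$ (Lemma 1). In suitable coordinates, volume has density $e^{-\Phi}$ with $\Phi$ convex, and the minimizers of $\Phi$ are described by $\mathcal E$ (Lemmas 2 and 3). The free energy dominates the mean of $\Phi$ (Lemma 4). Two integrations by parts then force $K$ to grow at the least possible rate (Lemmas 5 and 6). Complete proofs are in Appendix A.

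Relative entropy in self-similar variables is a classical tool (Carrillo and Toscani, 1998). A Gibbs weight times a spreading Gaussian appears, for one-dimensional potentials, in Aghion et al. (2019).

Rescaling time by $\beta$ does not change exponents. We may therefore write $dW=-\frac12\nabla F\,dt+dB$, where $F(W)=\ell(\mathfrak R)$ and $\ell(R)=\beta^{-1}\|RX-Y\|^2$. We use only that $\ell$ is smooth and

$$\ell\ge0,\qquad\|\nabla\ell(R)\|\le C(1+\|R\|),\qquad\langle R,\nabla\ell(R)\rangle\ge\|R\|^2/C-C.\tag{2}$$

Integrating along rays also gives $\ell(R)\ge\|R\|^2/C-C$.

Put $s=\frac H2\log t$ and $Z=W^t/\sqrt t$, so that $\mathfrak R=e^sZ_H\cdots Z_1$. We consider $s\ge1$. Let $f$ be the density of $Z$ with respect to the finite measure

$$\nu_s(dZ)=e^{-\ell(\mathfrak R)-\|Z\|^2/2}\,dZ,$$

and define

$$K(s)=\mathbb E\log f(Z),\qquad J(s)=\mathbb E\|\nabla\log f(Z)\|^2,\qquad v(s)=\mathbb E\langle\mathfrak R,\nabla\ell(\mathfrak R)\rangle.$$

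**Lemma 1.** *The density $f$ is smooth and positive, and every moment of $\|Z\|$ is bounded in $s$. The function $K$ is finite and locally absolutely continuous, with $K'=v-J/H$ almost everywhere. Also,*

$$(\mathbb E\|\mathfrak R\|^3)^{2/3}+|v|\le C(1+\sqrt J),\qquad K(s)\le Cs.$$

We next triangularize all the layers. Draw $Q_0\in O(d)$ uniformly and independently of $Z$. Given $Q_{i-1}$, draw $Q_i\in O(d_i)$ uniformly subject to the following condition: the first $d$ columns of $\hat Z_i=Q_i^TZ_iQ_{i-1}$ equal $\binom{T_i}{0}$, where $T_i$ is $d\times d$ and upper triangular with positive diagonal.

Define $a=(a_{ik})$, with $a_{0k}=0$, and $U$ by

$$\delta_{ikl}=a_{ik}-a_{i-1,l},\qquad(T_i)_{kk}=e^{-\delta_{ikk}},\qquad(T_i)_{kl}=U_{ikl}\,e^{-(\delta_{ikl})_+}\quad(k<l).$$

The entries in the last $d_{i-1}-d$ columns of $\hat Z_i$ are further coordinates of $U$.

Write $e^{a_i}=\operatorname{diag}(e^{a_{ik}})_k$. The matrix $V_i=e^{a_i}T_ie^{-a_{i-1}}$ is unit upper triangular, with entries $U_{ikl}e^{-(-\delta_{ikl})_+}$ above the diagonal, and

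$$Z_i\cdots Z_1=Q_i\binom{e^{-a_i}V_i\cdots V_1}{0}Q_0^T.\tag{3}$$

We extend every measure on $Z$ by the same random choice of $Q=(Q_0,\dots,Q_H)$. The density of the extended law with respect to the extended $\nu_s$ is still $f(Z)$.

**Lemma 2.** *In these coordinates, Lebesgue measure is a constant multiple of $e^{-\Phi(a)}\,da\,dU\,dQ$, where $dQ$ is Haar measure and*

$$\Phi(a)=\sum_{i=1}^H\Big(\sum_{k\le d}(d_i-k+1)\delta_{ikk}+\sum_{k<l\le d}(\delta_{ikl})_+\Big).$$

The function $\Phi$ is convex, Lipschitz and positively homogeneous of degree one.

Call $a$ *ordered* if it is non-decreasing in both indices and $a_{Hk}\ge s$ for all $k$. For ordered $a$ and $y\ge0$, let

$$r_i(y)=\#\{k:a_{ik}\le y\},\qquad e_i(y)=r_{i-1}(y)-r_i(y).$$

Let $N$ be the maximum of $\|U\|_\infty$, $\|a\|_\infty/s$, and all the numbers

$$a_{i-1,k}-a_{ik},\qquad a_{ik}-a_{i,k+1},\qquad s-a_{Hk}.$$

On $\{N\le M\}$, the quantities $Z$, $V_i$, $\mathfrak R$ and $\nabla_aZ$ are bounded by a constant $C_M$ independent of $s$.

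**Lemma 3.** *There is an integer $c^*\ge1$, depending only on the widths, such that the following hold.*

1. *For ordered $a$,*
$$\Phi(a)\ge c^*s+|\{y<s:e(y)\notin\mathcal E\}|+|\{y\ge s:e(y)\ne0\}|.$$
*Some ordered $a^*$ with entries in $\{0,s\}$ has $\Phi(a^*)=c^*s$.*
2. *If $N\le M$, there is an ordered $\bar a$ with $\|a-\bar a\|_\infty\le(H+d)M$. Hence $\Phi(a)\ge c^*s-CM$.*
3. *Any two elements of $\mathcal E$ differ by at most one in each coordinate.*

The next lemma says that the trajectory can occupy a region of small volume only if its free energy is large.

**Lemma 4.** *Let $\mathcal G=\{N\le\sqrt s\}$.*

1. *As $s\to\infty$, $\mathbb P(\mathcal G)\to1$ and the variables $\log\sigma_k(\mathfrak R)-(s-a_{Hk})$ are tight. Along any sequence on which $J$ is bounded, $N$ is tight.*
2. *Let $P(a,U)$ be affine in each coordinate of $U$, with coefficients measurable in $a$ whose largest modulus is $1$. For large $s$,*
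$$\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(\Phi(a)+\tfrac12\log^+\tfrac1{|P|}\Big)\Big]\le K(s)+C\log s.$$

The following lemma is the main step. Its first part uses the homogeneity of $\Phi$, and its second part uses convexity.

**Lemma 5.** *Suppose that along a sequence $s\to\infty$, $J$ is bounded and $\Phi(a)/s$ converges in law to $\xi$. Then:*

1. *$\limsup v\le\mathbb E\xi$.*
2. *If $J\to0$, then $\xi=c^*$ almost surely.*

**Lemma 6.** *We have $\limsup_{s\to\infty}K(s)/s\le c^*$.*

## 4. Noise via Discrete Steps

We now return to the algorithm of Sankar et al., who adapt it from Jin et al. (2017). We hold $\beta$ fixed.

> **Algorithm 1** (Perturbed gradient descent). Given $W^{(0)}=W^0$ and step sizes $\eta_k\le1$, repeat
> $$W^{(k+1)}=W^{(k)}-\eta_k\big(\nabla\mathcal L(W^{(k)})+\epsilon_k\big),$$
> with independent $\epsilon_k\sim\mathcal N(0,(\beta/\eta_k)I)$. Put $t_k=\sum_{j<k}\eta_j$.

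**Lemma 7.** *The squared total variation distance between the laws of $W^{(k)}$ and $W^{t_k}$ is at most $C\sum_{j<k}\eta_j^2(1+t_{j+1})^{4H-3}$.*

**Corollary 1.** *Replace $W^t$ by $W^{(k)}$ and $t$ by $t_k$ in Theorem 1.*

1. *For a constant step $\eta$ and $k=\lceil\eta^{-1-1/(4H)}\rceil$, the conclusions hold as $\eta\to0$.*
2. *For $\eta_k=\eta(k+1)^{-1+1/(4H)}$, the exponents are within any fixed tolerance of the stated values with probability at least $1-C\eta-o(1)$ as $k\to\infty$.*

## 5. Noise and Architecture

### 5.1 Effect of Width

**Corollary 2.** *Let all hidden layers have width $w\ge\max(d_x,d_y)$, and put $\Delta=d_x+d_y-w$.*

1. *If $\Delta\le0$, every singular value of every layer is $t^{1/2+o(1)}$.*
2. *If $\Delta>0$, the $\lfloor\Delta/H\rfloor$ smallest singular values of each layer are $t^{-(H-1)/2+o(1)}$, and all but the $\lceil\Delta/H\rceil$ smallest are $t^{1/2+o(1)}$. Moreover,*
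$$\min_i\sigma_{\min}(W_i^t)\le t^{-(\min(\Delta,H)-1)/2+o(1)}.$$

Thus no positive lower bound on the singular values of the layers can persist once $\Delta\ge2$, however small the noise.

For example, take square layers with $H$ dividing $d$, let $Y=X$, and start from $W_i=I$. This is a global minimum, where noiseless descent stays forever. With noise, the distance from each layer to the matrices of rank $d-d/H$ is $t^{-(H-1)/2+o(1)}$, and its condition number is $t^{H/2+o(1)}$.

### 5.2 Effect of Tapering

The linear networks in the experiments of Sankar et al. narrow towards the output. After transposing, each has $\mathcal E=\{(d,0,\dots,0)\}$. Their entire output layer therefore tends to zero, with the following exponents of $t$.

| Architecture | Output layer | Other layers |
|---|---|---|
| 1000 × 500 × 250 | $-1/2$ | $1/2$ |
| 1000 × 700 × 500 × 200 × 100 | $-3/2$ | $1/2$ |
| 1000 × 700 × 600 × 400 × 200 × 100 | $-2$ | $1/2$ |

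These are long-time limits for the layers, and are consistent with the full-rank products reported in those experiments.

## 6. Extensions

**Other Losses:** Theorem 1 and Corollary 2 hold, with the same proofs, for every smooth loss $\ell(\mathfrak R)$ satisfying Eqn 2. The function $\ell$ need not be convex.

## 7. Conclusions

Isotropic gradient noise makes the algebraic rank full, but it keeps the layers away from rank deficiency only in suitable architectures. For constant hidden width, all singular values grow like $t^{1/2}$ exactly when $w\ge d_x+d_y$. Below that width, the deficit $d_x+d_y-w$ is shared evenly among the layers.

Three questions remain. We give no rate for the $o(1)$ terms. We do not identify the law of $\bar e(t)$ when $\mathcal E$ has several elements. Finally, Corollary 1 holds $\eta\sigma^2$ fixed and does not cover a constant step size run forever.

## A. Appendix

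**Proof of Lemma 1:** Let $n$ be the number of weights. By homogeneity of the product and Eqn 2,

$$\langle W,\nabla F\rangle=H\langle\mathfrak R,\nabla\ell(\mathfrak R)\rangle\ge-C.$$

Itô's formula with stopping shows that the process does not explode. By induction on the integer $p$, it also gives $\mathbb E\|W^t\|^{2p}\le C_p(1+t)^p$, which bounds the moments of $Z$. Moreover,

$$\frac d{dt}\mathbb E\|W^t\|^2=\alpha:=n-Hv.$$

Let $u_t$ be the density of $W^t$ with respect to $\mu=e^{-F}dW$. It is the heat kernel of the weighted manifold $(\mathbb R^n,\mu)$ at time $t/2$. We use these standard facts (Grigor'yan, 2009). For $t>0$, the kernel is smooth and positive and lies in the Sobolev space $W_0^1(\mu)$. It is continuously differentiable in $t$ as an element of $L^2(\mu)$, and

$$\int g\,\partial_tu\,d\mu=-\frac12\int\langle\nabla g,\nabla u\rangle\,d\mu\qquad\text{for all }g\in W_0^1(\mu).$$

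Put $\Psi_\varepsilon(u)=(u+\varepsilon)\log(u+\varepsilon)-\varepsilon\log\varepsilon$. Its derivative is a constant plus $\log(1+u/\varepsilon)$, and $\log(1+u_t/\varepsilon)\in W_0^1(\mu)$. Since $\int u_t\,d\mu=1$,

$$\frac d{dt}\int\Psi_\varepsilon(u_t)\,d\mu=-\frac12\int\frac{\|\nabla u_t\|^2}{u_t+\varepsilon}\,d\mu.$$

The entropy $S=\int u_t\log u_t\,d\mu$ is finite. Indeed, it is at most $\int u_t^2\,d\mu$, and at least $-\mathbb E\|W^t\|^2-C$ by Jensen's inequality. As $\varepsilon\downarrow0$ we have $\Psi_\varepsilon(u)\downarrow u\log u$. Integrating in time and using monotone convergence, we find that $S$ is locally absolutely continuous with $dS/dt=-I/2$, where $I=\mathbb E\|\nabla\log u_t\|^2$.

Write $m=\mathbb E\|Z\|^2$. Since $f(Z)=t^{n/2}u_t(\sqrt t\,Z)e^{\|Z\|^2/2}$, we have $K=\frac n2\log t+S+\frac m2$. When $I<\infty$, integration by parts gives $\mathbb E\langle W,\nabla\log u_t\rangle=-\alpha$, so $J=tI-2\alpha+m$. Here and below, the moment bounds and Cauchy–Schwarz justify removing a cutoff at infinity. Hence

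$$\frac{dK}{d\log t}=\frac{n-tI+\alpha-m}2=\frac{Hv-J}2,$$

which is $K'(s)=v-J/H$.

For the last claims, assume $J<\infty$ and put $\omega=(1+\|\mathfrak R\|^2)^{1/2}$. The vector field $\omega Z$ has divergence at most $(n+H)\omega$. Integrating it by parts against the law of $Z$ gives

$$H\,\mathbb E[\omega\langle\mathfrak R,\nabla\ell\rangle]\le(n+H)\mathbb E\omega+\sqrt J\,(\mathbb E\omega^2\|Z\|^2)^{1/2}.$$

By Eqn 2, Hölder's inequality and the sixth moment of $Z$,

$$\mathbb E\omega^3\le C(1+\sqrt J)(\mathbb E\omega^3)^{1/3}.$$

This bounds $\mathbb E\|\mathfrak R\|^3$ and $|v|$ as claimed. Finally, $K'\le C(1+\sqrt J)-J/H$ is bounded above, so $K\le Cs$. ∎

**Proof of Lemma 2:** Under the QR decomposition, Lebesgue measure on $d_i\times d$ matrices is a constant times $\prod_kT_{kk}^{d_i-k}\,dT$ times the invariant measure on orthonormal $d$-frames (Muirhead, 1982, Thm 2.1.13). Apply this to the first $d$ columns of $Z_iQ_{i-1}$, for $i=1,\dots,H$ in turn. Completing each frame uniformly gives Haar measure for $Q_i$.

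Passing from $(T_i)_{kk}$ to $\delta_{ikk}$ contributes a factor $e^{-\delta_{ikk}}$. Passing from $(T_i)_{kl}$ to $U_{ikl}$ contributes $e^{-(\delta_{ikl})_+}$. The linear map $a\mapsto(\delta_{ikk})$ has determinant one. ∎

**Proof of Lemma 3:** (1) For ordered $a$ we have $\delta_{ikk}\ge0$ and

$$(\delta_{ikl})_+=\int_0^\infty\mathbf 1\{k>r_i(y),\ l\le r_{i-1}(y)\}\,dy.\tag{4}$$

Therefore $\Phi(a)=\int_0^\infty c(e(y))\,dy$, where, with $r_i=d-e_1-\dots-e_i$,

$$c(e)=\sum_i\sum_{k=r_i+1}^{r_{i-1}}(d_i+r_{i-1}+1-2k)=\sum_ie_i(d_i-r_i).$$

If $e_i>0$, then $r_i<d\le d_i$. So $c(e)$ is a positive integer unless $e=0$.

For $y<s$ we have $r_H(y)=0$. Then $\sum_ie_i=d$ and $r_i=\sum_{j>i}e_j$, which gives

$$c(e)=\frac12\sum_{i=1}^H(d_i+e_i)^2-\frac12\sum_{i=0}^Hd_i^2.$$

Let $c^*$ be the minimum of this expression, which is attained exactly on $\mathcal E$. The inequality follows. For equality, fix $e\in\mathcal E$, and set $a^*_{ik}=0$ if $k\le r_i$ and $a^*_{ik}=s$ otherwise.

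(2) Take $\bar a_{ik}=\max\{a_{jl}:0\le j\le i,\ l\le k\}$, including $s$ in the maximum when $i=H$.

(3) Let $e,e'\in\mathcal E$ have heights $h_i=d_i+e_i$ and $h_i'=d_i+e_i'$. Suppose $e_i>e_i'$, and choose $j$ with $e_j<e_j'$. Moving one unit cannot improve either allocation, so $h_i\le h_j+1\le h_j'\le h_i'+1$. ∎

**Proof of Lemma 4:** We use the Gibbs inequality, a consequence of Jensen's inequality: for measurable $g\ge0$,

$$\mathbb Eg\le K+\log\int e^g\,d\nu_s.\tag{5}$$

(1) Condition on $Z$, and take a thin singular value decomposition $Z_i\cdots Z_1=O\Sigma O'$. The matrix $O'Q_0$ is Haar distributed. Almost surely it factors as $\Lambda\Gamma$, with $\Lambda$ unit lower triangular and $\Gamma$ invertible upper triangular. The law of $(\Lambda,\Gamma)$ does not depend on $Z$ or $s$.

The diagonal of $\Sigma$ is non-increasing, so $\Sigma\Lambda^{\pm1}\Sigma^{-1}$ is dominated entrywise in modulus by $\Lambda^{\pm1}$. If $G$ is the triangular QR factor of $\Sigma\Lambda\Sigma^{-1}$, then $G^{\pm1}$ is therefore tight. Similarly, $\Sigma^{-1}G^{\pm1}\Sigma$ is dominated by $G^{\pm1}$.

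Up to the signs of its rows, the triangular factor of $Z_i\cdots Z_1Q_0$ is $\Sigma B$, where $B=(\Sigma^{-1}G\Sigma)\Gamma$. Both $B$ and $B^{-1}$ are tight. Comparing with Eqn 3 shows that

$$a_{ik}+\log\sigma_k(Z_i\cdots Z_1)\qquad\text{and}\qquad(V_i\cdots V_1)^{\pm1}$$

are tight. This gives the claim about $\sigma_k(\mathfrak R)$, and the tightness of $V_i$ and $(a_{ik}-a_{i,k+1})_+$.

Since $Z$ is tight and $|U_{ikl}|=\max(|(T_i)_{kl}|,|(V_i)_{kl}|)$, the variables $U$ and $(-\delta_{ikk})_+$ are tight too.

Now take $g=\ell(\mathfrak R)+\frac12\sum_{i,k}(\delta_{ikk})_+$ in Eqn 5. The integral is a finite constant, by the QR formula and the integrability of $x^{-1/2}$ at zero. So $\mathbb Eg\le Cs$. Hence $\|a\|_\infty/s$ is tight and $\mathbb E\|\mathfrak R\|^2\le Cs$.

The remaining terms of $N$ satisfy $s-a_{Hk}\le\log\|\mathfrak R\|$, by Eqn 3. This gives $\mathbb P(\mathcal G)\to1$. If $J$ is bounded, then $\mathfrak R$ is tight by Lemma 1, and so is $N$.

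(2) For $M\ge1$ and real $p,q$,

$$\int_{-M}^M|px+q|^{-1/2}dx\le6M\max(|p|,|q|)^{-1/2}.$$

To see this, treat the cases $|q|\ge2M|p|$ and $|q|<2M|p|$ separately. Induction on the number $k$ of coordinates of $U$ then gives $\int_{[-M,M]^k}|P|^{-1/2}dU\le(6M)^k$.

Take $g=\mathbf 1_{\mathcal G}(\Phi+\frac12\log^+(1/|P|))$, which is nonnegative for large $s$ by Lemma 3. By Lemma 2,

$$\int e^g\,d\nu_s\le C+C\int_{\mathcal G}(1+|P|^{-1/2})\,da\,dU\le s^C.$$

Eqn 5 completes the proof. ∎

**Proof of Lemma 5:** By Lemma 4, $N$ is tight, so $\xi\ge c^*$ by Lemma 3. The density of $(a,U,Q)$ is proportional to

$$\varrho=f(Z)\exp\big(-\ell(\mathfrak R)-\|Z\|^2/2-\Phi(a)\big),$$

which is locally Lipschitz in $a$. All derivatives in $a$ are taken at fixed $(U,Q)$, and exist almost everywhere. Fix $M\ge1$.

(1) Let $\mathsf D=s^{-1}\langle a,\nabla_a\rangle$. Then $\mathsf D\Phi=\Phi/s$ and $\mathsf D\delta_{ikl}=\delta_{ikl}/s$. The function $xe^{-x}$ is bounded on $[-2M,\infty)$. So on $\{N\le2M\}$,

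$$\|\mathsf DZ\|+\|\mathsf DV_i\|\le C_M/s.$$

With $z=s-a_{Hk}\le2M$, we have $\mathsf De^z=-e^z+ze^z/s$. By Eqn 3, on the same set,

$$\|\mathsf D\mathfrak R+\mathfrak R\|\le C_M/s.$$

Thus $\mathsf D$ rescales the product while barely moving the normalized weights.

Let $\chi=[2-N/M]_0^1$. The function $N$ is a maximum of finitely many functions affine in $a$. Where $N\le2M$, the one attaining the maximum has $\mathsf D$-derivative of modulus at most $1+2M/s$. So $|\mathsf D\chi|\le2/M$ for large $s$.

The field $\chi\varrho\,a/s$ is Lipschitz and compactly supported in $a\in\mathbb R^{Hd}$, so its divergence integrates to zero:

$$\mathbb E\Big[\mathsf D\chi+\chi\Big(\frac{Hd}s+\langle\nabla\log f-Z,\mathsf DZ\rangle-\langle\nabla\ell,\mathsf D\mathfrak R\rangle-\frac\Phi s\Big)\Big]=0.$$

Consequently,

$$\mathbb E[\chi\langle\mathfrak R,\nabla\ell\rangle]\le\mathbb E[\chi\Phi/s]+\frac2M+\frac{C_M(1+\sqrt J)}s.$$

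Since $\chi\Phi/s\le\min((\Phi/s)_+,CM)$, the first term on the right has upper limit at most $\mathbb E\xi$. By Hölder's inequality and the third moment in Lemma 1, the left side differs from $v$ by at most $C\,\mathbb P(N>M)^{1/3}$. Let $s\to\infty$ and then $M\to\infty$.

(2) Fix $(U,Q)$ with $\|U\|_\infty\le M$. The set $\Omega=\{a:N\le M\}$ is a convex polytope containing $a^*$. The field $(a-a^*)fe^{-\Phi}$ therefore has nonnegative outward flux through $\partial\Omega$. Convexity of $\Phi$ gives $\langle a-a^*,\nabla\Phi\rangle\ge\Phi-c^*s$. By the divergence theorem,

$$\int_\Omega(\Phi-c^*s)fe^{-\Phi}\,da\le\int_\Omega\big(Hd+\langle a-a^*,\nabla_a\log f\rangle\big)fe^{-\Phi}\,da.$$

On $\Omega$ we have $\Phi-c^*s\ge-CM$, $\|a-a^*\|\le C_Ms$ and $\|\nabla_aZ\|\le C_M$. Hence

$$\int_\Omega|\Phi/s-c^*|\,fe^{-\Phi}\,da\le C_M\int_\Omega\big(s^{-1}+\|\nabla\log f\|\big)fe^{-\Phi}\,da.$$

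Both integrands are nonnegative, and $\varrho/(fe^{-\Phi})$ lies between $1/C_M$ and $1$ on $\Omega$. Integrating over $(U,Q)$ gives

$$\mathbb E\big[\mathbf 1_{\{N\le M\}}|\Phi/s-c^*|\big]\le C_M(s^{-1}+\sqrt J)\to0.$$

Since $N$ is tight, $\xi=c^*$. ∎

**Proof of Lemma 6:** Let $\kappa(s)=K(s)/s$. It is bounded, by Lemma 1 and by Eqn 5 with $g=0$. Let $\kappa_+$ be its upper limit. Almost everywhere, $s\kappa'=v-J/H-\kappa$.

There is a sequence of such points $s\to\infty$ with $\kappa\to\kappa_+$ and $\liminf s\kappa'\ge0$. Otherwise, for some $\varepsilon>0$ and almost every large $s$, the inequality $\kappa>\kappa_+-\varepsilon$ would imply $\kappa'<-\varepsilon/s$. Since $\int ds/s$ diverges, $\kappa$ would fall to $\kappa_+-\varepsilon$ and never exceed that level again, contradicting the definition of $\kappa_+$.

Along this sequence,

$$\kappa_++J/H\le v+o(1).\tag{6}$$

Since $v\le C(1+\sqrt J)$, it follows that $J$ is bounded. So $N$ is tight, and on a subsequence $\Phi/s$ converges in law to some $\xi$.

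Lemma 4(2) with $P=1$ and Fatou's lemma give $\mathbb E\xi\le\kappa_+$. Eqn 6 and Lemma 5(1) then give

$$\kappa_++\limsup J/H\le\mathbb E\xi\le\kappa_+.$$

Thus $J\to0$ and $\kappa_+=\mathbb E\xi$. By Lemma 5(2), $\kappa_+=c^*$. ∎

**Proof of Theorem 1:** We work on $\mathcal G$, whose probability tends to one. There $\Phi\ge c^*s-C\sqrt s$. Lemmas 4(2) and 6 therefore give, as $s\to\infty$ through all values,

$$\Phi(a)=c^*s+o(s),\qquad\log^+(1/|P|)=o(s),\tag{7}$$

for each $P$ allowed in Lemma 4.

Let $\bar a$ be the ordered array of Lemma 3(2), with profiles $r(y)$ and $e(y)$. By Lemma 3(1), outside a set of $y$ of length $o(s)$,

$$e(y)\in\mathcal E\ \text{ for }y<s,\qquad e(y)=0\ \text{ for }y\ge s.\tag{8}$$

Since $e(y)\ne0$ for $y<\bar a_{Hk}$, we get $a_{Hk}=s+o(s)$. Lemma 4(1) now gives $\sigma_k(\mathfrak R)=t^{o(1)}$.

Fix a layer $i$ and $j\le\min(d_{i-1},d_i)$. The product $\sigma_1(Z_i)\cdots\sigma_j(Z_i)$ is within a constant factor of the largest modulus of a $j\times j$ minor of $\hat Z_i$. We estimate that modulus in terms of

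$$b_j=\int_0^\infty\big(e_i(y)+j-d_{i-1}\big)_+\,dy.$$

For each entry $(k,l)$ of $\hat Z_i$ that is not identically zero, let $\theta_{kl}$ be the right side of Eqn 4. It vanishes when $l>d$. The entry equals $e^{-\theta_{kl}+O(\sqrt s)}$ times either $1$, on the diagonal of $T_i$, or its own coordinate of $U$.

*Upper bound.* Take $j$ entries in distinct rows and columns. At most $r_i(y)$ of them have $k\le r_i(y)$, and at most $d_{i-1}-r_{i-1}(y)$ have $l>r_{i-1}(y)$. So at least $(e_i(y)+j-d_{i-1})_+$ of them are counted by the indicator in Eqn 4. Their $\theta_{kl}$ sum to at least $b_j$. Every $j\times j$ minor therefore has modulus at most $e^{-b_j+O(\sqrt s)}$.

*Lower bound.* Take the minor on the first $j$ rows and the last $j$ columns. It is affine in each coordinate of $U$. Its nonzero terms are distinct monomials in $U$, because the factors carrying no coordinate of $U$ lie on the diagonal of $T_i$ and are determined by the other factors.

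The entries $(k,k+d_{i-1}-j)$, for $k\le j$, give a nonzero term. Such an entry is counted at level $y$ exactly when

$$r_i(y)<k\le r_{i-1}(y)+j-d_{i-1}.$$

So the coefficient of this term has modulus $e^{-b_j+O(\sqrt s)}$. Apply Eqn 7 to the minor divided by its largest coefficient. The minor then has modulus at least $e^{-b_j-o(s)}$.

Hence $\log(\sigma_1(Z_i)\cdots\sigma_j(Z_i))=-b_j+o(s)$. Since $b_0=0$, subtracting consecutive values gives

$$-\log\sigma_j(Z_i)=\int_0^\infty\big[e_i(y)+j-d_{i-1}\big]_0^1\,dy+o(s).$$

Let $\bar e(t)$ be the average of $e(y)$ over those $y<s$ with $e(y)\in\mathcal E$. Off $\mathcal G$, or if that set is null, take any element of $\mathcal E$. The map $x\mapsto[x]_0^1$ is affine between consecutive integers. By Lemma 3(3) and Eqn 8, the integral is therefore

$$s\big[\bar e_i(t)+j-d_{i-1}\big]_0^1+o(s).$$

Substituting $W_i^t=\sqrt t\,Z_i$ and $s=\frac H2\log t$ proves the theorem. ∎

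**Proof of Lemma 7:** We follow the argument of Dalalyan (2017). Interpolate Algorithm 1 by freezing the drift on each interval $[t_j,t_{j+1}]$. Neither process explodes. Girsanov's theorem, with localization, bounds the relative entropy of the diffusion with respect to the interpolation by

$$\frac1{2\beta}\sum_{j<k}\int_{t_j}^{t_{j+1}}\mathbb E\|\nabla\mathcal L(W^t)-\nabla\mathcal L(W^{t_j})\|^2\,dt,$$

where the expectation is over the diffusion.

The gradient is a polynomial of degree $2H-1$. The moment bounds in the proof of Lemma 1, together with $\eta_j\le1$, give

$$\big(\mathbb E\|W^t-W^{t_j}\|^4\big)^{1/2}\le C\eta_j(1+t)^{2H-1}.$$

The Hessian has degree $2H-2$. By Cauchy–Schwarz, the integrand is at most $C\eta_j(1+t)^{4H-3}$. Pinsker's inequality completes the proof. ∎

**Proof of Corollary 1:** In both cases $t_k\to\infty$. In the first, $t_k\sim\eta^{-1/(4H)}$, and the bound of Lemma 7 is $O(\eta^{1/(2H)})$. In the second, $t_k\le Ck^{1/(4H)}$, and the bound is at most $C\eta^2\sum_{j\ge1}j^{-1-1/(4H)}=O(\eta^2)$. ∎

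**Proof of Corollary 2:** If $\Delta\le0$, all $d$ units fit in the last column without raising it above $w$. So $\mathcal E=\{(0,\dots,0,d)\}$, and every bracket in Theorem 1 vanishes.

If $\Delta>0$, put $q_i=d_i+e_i-w$, so that $\sum_iq_i=\Delta$. The minimizers are exactly the allocations with every $q_i\in\{\lfloor\Delta/H\rfloor,\lceil\Delta/H\rceil\}$.

Let $\bar q_i=d_i+\bar e_i-w$. For the $k$-th smallest singular value of layer $i$, the bracket in Theorem 1 is $[\bar q_i-k+1]_0^1$. This gives the two exponents. The last claim follows by taking $k=1$ and a layer with $\bar q_i\ge\Delta/H$. ∎
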